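# On the Limits of Robust Control: An Exact Threshold, and Nearly Optimal Gaussian Attacks Under Symmetric Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** How large can a bounded disturbance be before no policy keeps a linear system within its constraints, and what does a disturbance that defeats every policy look like? For state feedback and compact convex sets with the origin in their interiors, we express the critical scaling $\alpha^*$ exactly as a minimum of ratios of averaged support functions. We also show that the $k$-step critical scaling exceeds $\alpha^*$ by at most $\rho/k$, where $\rho$ compares the state set with the disturbance set. The main result concerns origin-symmetric sets described by slabs and ellipsoids, and allows output feedback. Up to polylogarithmic factors, a positive critical scaling equals the largest level at which every correlated Gaussian noise can be kept within the constraints, in mean square, by a linear controller designed for that noise. The logarithms involve only the number of inequalities and a horizon of order $\rho/\alpha^*$. For state feedback and a disturbance set that is a sum of ellipsoids, such as a zonotope, the factor is a single logarithm, and this order is optimal.

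## I. Introduction

A constrained system can be operated safely under persistent disturbances exactly when its state set contains a robust control invariant (RCI) set [2], [3]. As the disturbance set is scaled up, such sets cease to exist at a critical scaling. No controller can improve on this number, and it is also the least budget that an attacker needs.

Trodden, Maestre and Ishii [1] bounded the critical scaling from above by evaluating support functions along left eigenvectors of the state matrix, and derived an attack from the bound. They left open how conservative such tests are, and asked for a converse that guarantees a robust policy. A single eigenvector can overestimate the threshold by a factor proportional to the state dimension (Section VI-A). This paper identifies what should replace it.

1. A pair of random directions gives an exact test under state feedback, for the same class of convex sets as in [1] (Theorem 2). The finite-horizon thresholds converge at rate $1/k$, with a constant independent of the dynamics (Theorem 1).
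2. For symmetric sets described by slabs and ellipsoids, Gaussian noise gives a test that is complete up to polylogarithmic factors, even under output feedback (Theorem 3). If linear-quadratic-Gaussian (LQG) design can cope with each Gaussian noise of a given level and suitable length, then one policy copes forever with all bounded disturbances of a slightly smaller size.
3. Under state feedback, when the disturbance set is also a sum of ellipsoids, the loss is one logarithm (Theorem 4). This cannot be improved (Proposition 2).

Earlier work treats the critical scaling of autonomous systems [4] or of a prescribed tube controller [8]. For unrestricted controllers, the available methods iterate sets [5] or set-valued observers [6], and even verifying the invariance of a given polytope is coNP-complete [7]. Comparisons between bounded and Gaussian uncertainty are classical for a fixed quadratic form [10], [11] and in estimation [12], [21]. Gaussian laws are also known to be least favourable in distributionally robust linear-quadratic control [13].

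The present setting differs in having many hard constraints, an infinite horizon and arbitrary nonlinear policies. It matters that the linear controller may depend on the noise law, since a single affine policy can lose a polynomial factor in robust optimization [9]. Our proof combines scenario-tree duality [14] with martingale square-function inequalities [18], [19]. The idea of freezing one path of a martingale and randomizing its increments comes from decoupling theory, and was used against adaptive adversaries in online learning in [15].

For cybersecurity, the results bound the value of eavesdropping. In the symmetric setting, correlated Gaussian noise prepared in advance defeats every policy with high probability, using a polylogarithmically larger budget than a fully informed attacker.

Section II states the problem and Section III reduces it to a finite horizon. Section IV gives the exact test, and Section V the Gaussian one. Section VI contains examples and attack strategies, and Section VII concludes. Two technical proofs are in the Appendix.

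*Notation:* $|\cdot|$ is the Euclidean norm, $\oplus$ and $\ominus$ are the Minkowski sum and difference, and $h_K$ is the support function of $K$. A PC-set is a compact convex set with the origin in its interior. For a random vector, $\|f\|_r=(\mathbb E|f|^r)^{1/r}$. We write $s_+=\max\{s,0\}$.

## II. Problem statement

This section defines the worst-case and Gaussian thresholds. The system is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad z_t:=(x_t,u_t)\in X\times U,\qquad w_t\in\alpha\bar W, \tag{1}$$
with $x_t\in\mathbb R^n$. The following assumption holds throughout.

**Assumption 1.** $X$, $U$ and $\bar W$ are PC-sets, and $u_t$ is chosen before $w_t$ is known.

Starting from $C_0^\alpha=X$, define
$$C_{k+1}^\alpha=\{x\in X:(\exists u\in U)\ \{Ax+Bu\}\oplus\alpha\bar W\subseteq C_k^\alpha\},$$
and put
$$\alpha_k^*=\sup\{\alpha\ge0:C_k^\alpha\ne\emptyset\},\qquad \alpha^*=\inf_{k\ge1}\alpha_k^*,\qquad \rho=\min\{r:X\oplus(-X)\subseteq r\bar W\}.$$

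The Gaussian results need more structure.

**Assumption 2.** There are matrices $F_i$, $G_j$ and $D$ such that
$$X\times U=\{z:|F_iz|\le1,\ i=1,\dots,p\},\qquad \bar W=DV,$$
where $V=\{v:|G_jv|\le1,\ j=1,\dots,d\}$ is bounded.

This covers ellipsoids, symmetric polytopes given by their facets, and intersections of these. We call $\bar W$ a *sum of ellipsoids* if the vectors $G_jv$ are the blocks of a partition of the coordinates of $v$. In that case $h_{\bar W}(\zeta)=\sum_j|D_j^\top\zeta|$, where $D_j$ is the corresponding block of $D$. Boxes, zonotopes and ellipsoids are of this kind.

Under Assumption 2 we also allow partial measurements $y_t=Hx_t$, with $x_0=0$. A *policy* is any sequence of maps $u_t=\mu_t(y_0,\dots,y_t)$. It is *linear* if every $\mu_t$ is linear.

**Definition 1.** $\alpha_H^*$ is the supremum of the $\alpha\geq 0$ for which some policy satisfies the constraints in (1) for all time and all disturbances.

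**Definition 2.** A *Gaussian noise of length $k$ and level $\sigma$* is a sequence $w_t=Dv_t$, where $(v_0,\dots,v_{k-1})$ is jointly Gaussian with zero mean and $\|G_jv_t\|_2\le\sigma$ for all $j,t$. It is *tolerable* if some linear policy gives $\|F_iz_t\|_2\le1$ for all $i$ and all $t\le k$. The *Gaussian threshold* $\sigma_k^*$ is the supremum of the levels at which every Gaussian noise of length $k$ is tolerable.

The noise may be nonstationary and arbitrarily correlated in time. Our aims are to determine $\alpha^*$ and to compare $\alpha_H^*$ with $\sigma_k^*$.

**Remark 1.** Sensor noise and sensor attacks are included. If the measurement error lies in $\alpha\bar N$, with $\bar N$ described like $X$, append it to the state with zero dynamics and the constraint set $\rho\bar N$. This constraint is inactive because $\alpha_H^*\le\rho$.

## III. Reduction to a finite horizon

This section recalls some standard facts and then shows, by averaging, that the horizon can be truncated at a known cost.

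### A. Preliminaries

The sets $C_k^\alpha$ are compact, convex and nested. Their intersection $C_\infty^\alpha$, if nonempty, is the maximal RCI set [2], [3]. By compactness, $C_k^\alpha\ne\emptyset$ exactly when $\alpha\le\alpha_k^*$, and $C_\infty^\alpha\ne\emptyset$ exactly when $\alpha\le\alpha^*$. Under Assumption 2, a nonempty $C_\infty^\alpha$ is symmetric and so contains the origin. Hence $\alpha_I^*=\alpha^*$.

Write $x_t=\bar x_t+q_t$, where $\bar x$ is the response to the disturbances alone and $q$ is the response to the inputs alone. The controller knows $q_t$. Policies can therefore be written equivalently in terms of the purified outputs $\bar y_t=H\bar x_t$, and this preserves linearity [16].

### B. Two averaging results

**Theorem 1.** For every $k\ge1$,
$$\alpha^*\le\alpha_k^*\le\alpha^*+\rho/k.$$

*Proof.* Let $\alpha=\alpha_k^*$, which we may assume exceeds $\rho/k$. Write $C_j=C_j^\alpha$, pick $c\in C_k$, and set $Y=\frac1k(C_1\oplus\dots\oplus C_k)\subseteq X$.

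Given $x=\frac1k\sum_jx^j\in Y$, let $u$ be the average of inputs that steer each $x^j\in C_j$ robustly into $C_{j-1}$. Then
$$\{Ax+Bu\}\oplus\alpha\bar W\subseteq\tfrac1k(C_0\oplus\dots\oplus C_{k-1})\subseteq Y\oplus\tfrac1k(X-c)\subseteq Y\oplus\tfrac\rho k\bar W.$$
Subtracting support functions shows that $Y$ is RCI for the scaling $\alpha-\rho/k$. ∎

The rate is optimal. For $A=B=1$, $X=\bar W=[-1,1]$ and $U=[-\epsilon,\epsilon]$ with $\epsilon<1$, the recursion gives $\alpha_k^*=\epsilon+(1-\epsilon)/k$.

Under output feedback, uncertainty about the state accumulates, so the first $k$ steps are not representative. Fix $k\geq1$ and $\beta>0$. Call the *window* $a\ge0$ *solvable* if one can choose

- $q_a\in\mathbb R^n$ freely as a function of $\bar y_0,\dots,\bar y_{a-1}$, and
- $u_t$ as a function of $\bar y_0,\dots,\bar y_t$, for $a\le t\le a+k$,

so that, with $q_{t+1}=Aq_t+Bu_t$, we have $(\bar x_t+q_t,u_t)\in X\times U$ for $a\le t\le a+k$ and all disturbances in $\beta\bar W$.

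**Proposition 1.** Under Assumption 2, if $\beta>\alpha_H^*+\rho/k$, then some window is not solvable.

*Proof.* Suppose that every window $a$ has a solution $(q^a,u^a)$. By averaging the solution for window $0$ with its reflection through the origin, we may assume $q_0^0=0$. For $a<0$, put $(q^a,u^a)=(q^0,u^0)$.

Let the true disturbance satisfy $w_t\in(\beta-\rho/k)\bar W$. Run all the window solutions on the virtual disturbance $w_t'=w_t-e_t$, with response $\bar x'$, where
$$q_t=\frac1k\sum_{a=t-k+1}^{t}q_t^a,\qquad u_t=\frac1k\sum_{a=t-k+1}^{t}u_t^a,\qquad e_t=\frac{q_{t+1}^{t+1}-q_{t+1}^{t-k+1}}k.$$
Then $q_{t+1}=Aq_t+Bu_t+e_t$, so the true state under the inputs $u_t$ is $x_t=\bar x_t'+q_t$. The controller can recover the virtual output as $y_t-Hq_t$. Thus $u_t$ and $e_t$ are known at time $t$.

Suppose inductively that $w_0',\dots,w_{t-1}'\in\beta\bar W$. Under any admissible continuation, both $\bar x_{t+1}'+q_{t+1}^{t+1}$ and $\bar x_{t+1}'+q_{t+1}^{t-k+1}$ lie in $X$. Hence $-e_t\in(\rho/k)\bar W$, and $w_t'\in\beta\bar W$.

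Each $z_t$ is therefore an average of points of $X\times U$. This gives $\alpha_H^*\ge\beta-\rho/k$, a contradiction. ∎

## IV. For which values of $\alpha$ does a robust policy exist?

This section answers the question exactly for state feedback. No symmetry is assumed.

A *certificate* is a pair $(\zeta,\xi)$ of integrable random vectors in $\mathbb R^n$, with $\zeta$ not almost surely zero, such that
$$\mathbb E\,h_K(\xi)\le\mathbb E\,h_K(\zeta)\quad\text{for every nonempty compact convex }K. \tag{2}$$
Condition (2) does not involve the system. By Jensen's inequality, it holds whenever $\xi$ is distributed as a conditional expectation of a copy of $\zeta$. Define
$$c(\zeta,\xi)=h_X(\zeta-A^\top\xi)+h_{-BU}(\xi).$$

**Theorem 2.** Under Assumption 1,
$$\alpha^*=\min_{(\zeta,\xi)}\frac{\mathbb E\,c(\zeta,\xi)}{\mathbb E\,h_{\bar W}(\zeta)}, \tag{3}$$
where the minimum is over all certificates and is attained. Finitely supported certificates of the conditional-expectation kind give the same infimum.

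*Proof. Every certificate gives an upper bound.* Let $C=C_\infty^{\alpha^*}$ and $K=C\ominus\alpha^*\bar W$. Given vectors $\zeta$ and $\xi$, choose $x\in C$ maximizing $\zeta^\top x$, and $u\in U$ with $Ax+Bu\in K$. Then
$$h_K(\zeta)+\alpha^*h_{\bar W}(\zeta)\le\zeta^\top x=(\zeta-A^\top\xi)^\top x-\xi^\top Bu+\xi^\top(Ax+Bu)\le c(\zeta,\xi)+h_K(\xi).$$
Take expectations and use (2).

*The bounds approach $\alpha^*$.* Let $\alpha>\alpha'>\alpha^*$. Choose $k$ with $C_k^{\alpha'}=\emptyset$, and a polytope $P$ with $\alpha'\bar W\subseteq P\subseteq\alpha\bar W$. Let $w_0,\dots,w_{k-1}$ be independent and uniform on the vertices of $P$, and let $\mathcal F_t$ be generated by $w_0,\dots,w_{t-1}$.

The adapted sequences $(x_t,u_t)_{t=0}^k$ with values in $X\times U$ form a compact convex set. Its image under the map $(x,u)\mapsto(x_{t+1}-Ax_t-Bu_t)_{t<k}$ does not contain $(w_t)_{t<k}$. Otherwise, convexity and backward induction would give $x_t\in C_{k-t}^{\alpha'}$.

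Strict separation yields $\mathcal F_t$-measurable vectors $\zeta_t$, $1\le t\le k$, with
$$\alpha\sum_{t=1}^k\mathbb E\,h_{\bar W}(\zeta_t)\ge\sum_{t<k}\mathbb E\,\zeta_{t+1}^\top w_t>\max_{x,u}\sum_{t<k}\mathbb E\,\zeta_{t+1}^\top(x_{t+1}-Ax_t-Bu_t)=\sum_{t=0}^k\mathbb E\,c(\zeta_t,\xi_t).$$
Here $\zeta_0=\zeta_{k+1}=0$ and $\xi_t=\mathbb E[\zeta_{t+1}\mid\mathcal F_t]$.

Let $\tau$ be an independent uniform time in $\{0,\dots,k\}$. Then $\xi_\tau$ is a conditional expectation of $\zeta_{\tau+1}$, which has the law of $\zeta_\tau$. Thus $(\zeta_\tau,\xi_\tau)$ is a finitely supported certificate with ratio less than $\alpha$.

*Attainment.* All integrands in (2) and (3) are continuous and positively homogeneous. Radial projection and reweighting therefore move any certificate onto the unit sphere of $\mathbb R^{2n}$ without changing its ratio. The probability laws on that sphere which satisfy (2) form a weakly compact set. The denominator of (3) is positive on this set, because (2) gives $\mathbb E|\xi|\le\mathbb E|\zeta|$. ∎

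## V. Gaussian disturbances

The certificates constructed above can have exponentially many atoms. This section shows that a covariance matrix suffices if logarithmic factors are conceded, and that this remains true under output feedback.

### A. Main results

**Theorem 3.** Under Assumption 2, for every $H$ and every $k\ge1$,
$$\frac{\alpha_H^*}{7\sqrt\ell}\le\sigma_{2k}^*\le17\,\ell^{3/2}\Big(\alpha_H^*+\frac\rho k\Big),\qquad \ell=\ln(8kpd).$$

**Theorem 4.** Under Assumption 2, if $H=I$ and $\bar W$ is a sum of ellipsoids, then for every $k\ge1$,
$$\sqrt{2/\pi}\,\alpha^*\le\sigma_{2k}^*\le2e\ln(8kp)\Big(\alpha^*+\frac\rho k\Big).$$

The left inequalities turn one intolerable noise into a proof that no robust policy exists. The right inequalities are the converse. When $\alpha_H^*>0$, the choice $k=\lceil\rho/\alpha_H^*\rceil$ makes the comparison purely multiplicative. The factors have no other dependence on $A$, $B$, $H$ or the dimensions.

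### B. Gaussian noise against nonlinear policies

The next lemma is proved in Appendix A.

**Lemma 1.** Let $\kappa>0$ and $\sigma>\kappa\sigma_k^*$. There is a Gaussian noise of length $k$ and level $\sigma$ with the following property. For any policy, any event on which the constraints hold up to time $k$ has probability at most $\sqrt e/\kappa$.

*Proof of the left inequality in Theorem 3.* A centred Gaussian vector $g$ with $\|g\|_2\le1$ satisfies $\mathbb E\,e^{|g|^2/4}\le\sqrt2$, by diagonalization and Jensen's inequality. For a noise of length $2k$ and level $\sigma$, it follows that
$$\mathbb P(w_t\notin s\sigma\bar W\text{ for some }t)\le2\sqrt2\,kd\,e^{-s^2/4}. \tag{4}$$
This is less than $1/2$ when $s=2\sqrt\ell$.

Apply Lemma 1 with $\kappa=2\sqrt e$ and any $\sigma>\kappa\sigma_{2k}^*$. A robust policy for the scaling $2\sqrt\ell\,\sigma$ would be safe with probability greater than $1/2$, which is impossible. Hence $\alpha_H^*\le4\sqrt{e\ell}\,\sigma_{2k}^*\le7\sqrt\ell\,\sigma_{2k}^*$. ∎

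### C. From an unsolvable window to Gaussian noise

Fix $\beta>\alpha_H^*+\rho/k$. Let $a$ be the *first* unsolvable window, which exists by Proposition 1, and put $b=a+k$. For multipliers $\eta=(\eta_{t,i})$, write
$$\langle\eta,z\rangle=\sum_{t=a}^b\sum_{i=1}^p\eta_{t,i}^\top F_iz_t,\qquad \bar z_t=(\bar x_t,0).$$
Given a probability law on disturbance sequences, let $\mathbb E_s$ denote conditioning on the purified outputs up to time $s$, for $a-1\le s\le b$. Let $\mathbb E_{b+1}$ be the identity.

**Lemma 2.** There are a probability law on a finite set $\Omega$ of sequences $(v_t)_{0\le t<b}$ in $\beta V$, and random multipliers with $\sum_{t,i}|\eta_{t,i}|=1$ everywhere, such that:

1. $\mathbb E\langle\eta,\bar z\rangle>1$;
2. $\langle\mathbb E_s\eta,z\rangle=0$ if $z$ is a response to inputs applied at times $t\ge\max\{s,a\}$;
3. $\langle\mathbb E_{a-1}\eta,z\rangle=0$ if $z$ is a free response from a state at time $a$.

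*Proof.* In the window problem, $q_a$ and $u_t$ may be restricted to fixed compact sets. Each disturbance sequence imposes a closed condition on the decision functions. By Tychonoff's theorem, the window is already unsolvable on a finite set of sequences. Give this set the uniform law.

As the decision functions vary without restriction on their values, the random families $(F_iz_t)$ sweep out an affine space. This space misses the product of unit balls. Strict separation gives $\eta$ such that $\mathbb E\langle\eta,z\rangle$ is constant on the affine space and exceeds $\mathbb EY$, where $Y=\sum_{t,i}|\eta_{t,i}|$.

Discard the sequences with $Y=0$, reweight the law by $Y/\mathbb EY$, and replace $\eta$ by $\eta/Y$. The expected pairing is still constant, and now exceeds $1$. Taking zero decisions gives item 1. Varying $u_t$ or $q_a$ on one observation history, and then using the tower property, gives items 2 and 3. ∎

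For a random vector $f$ on $\Omega$, define its martingale increments and square function by
$$\Delta_{a-1}f=\mathbb E_{a-1}f,\qquad \Delta_sf=\mathbb E_sf-\mathbb E_{s-1}f\quad(a\le s\le b+1),\qquad S(f)=\Big(\sum_s|\Delta_sf|^2\Big)^{1/2}.$$
Item 2 of Lemma 2 also holds with $\Delta_s\eta$ in place of $\mathbb E_s\eta$. Put $\Sigma=\sum_{t,i}S(\eta_{t,i})$. The pointwise normalization of $\eta$ gives the following estimates, proved in Appendix B.

**Lemma 3.**

1. $\mathbb E|f|\le2\,\mathbb ES(f)$ for every $f$.
2. $\mathbb E\Sigma\le e\ln(8kp)$.
3. If $J\le2kd$ and $|f_1|,\dots,|f_J|\le1$, then $\mathbb E[\Sigma\max_jS(f_j)]\le4e\,\ell^{3/2}+1$.

Now freeze one scenario $\omega\in\Omega$. With independent standard Gaussians $g_{a-1},\dots,g_{b+1}$, define the *Gaussian copy*
$$\tilde f=\sum_sg_s\,\Delta_sf(\omega).$$
Write $\mathbb E_g$ for expectation over these Gaussians. Copying preserves linear relations, and $\mathbb E_g|\tilde f|^2=S(f)(\omega)^2$.

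**Lemma 4.** Start the system at rest at time $a-k$, and drive it until time $b$ by a noise of level $\lambda$ that is linear in $g$. Let $z^0$ be its zero-input response. Suppose the purified output vanishes before time $a$, and at each time $t$ involves only the $g_s$ with $s\le t$. Then, for $0<\sigma<\sigma_{2k}^*$,
$$\sigma\,\mathbb E_g\langle\tilde\eta,z^0\rangle\le\lambda\,\Sigma(\omega).$$

*Proof.* By time invariance and scaling, some linear policy gives $\|F_iz_t\|_2\le\lambda/\sigma$ up to time $b$. Its inputs vanish before time $a$, and the coefficient of $g_s$ in $u_t$ vanishes for $t<s$. By Lemma 2(2), $\mathbb E_g\langle\tilde\eta,z^0\rangle=\mathbb E_g\langle\tilde\eta,z\rangle$. Apply the Cauchy–Schwarz inequality to each term. ∎

It remains to construct suitable noises. If $\sigma_{2k}^*=0$, the right inequalities are trivial, so fix $0<\sigma<\sigma_{2k}^*$.

### D. The output feedback case

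*Proof of the right inequality in Theorem 3.* The window may begin arbitrarily late. We first show that the hidden part of its initial state can be built up in $k$ steps without appearing in the measurements.

For $1\le t\le a$, the window $t-1$ is solvable. Hence $\bar x_t$ differs from a point of $X$ by a function of $\bar y_0,\dots,\bar y_{a-1}$. Since $X\subseteq(\rho/2)\bar W$, there are random vectors $r_t\in(\rho/2)V$ with
$$\Delta_s\bar x_t=D\,\Delta_sr_t\qquad(t\le a\le s). \tag{5}$$
Here we set $\bar x_t=0$ and $r_t=0$ for $t\le0$, and $v_t=0$ for $t<0$.

Let $\phi_t=\min\{1,(t-a+k)/k\}$, and define
$$v_t'=\phi_tv_t+(\phi_{t+1}-\phi_t)r_{t+1}\qquad(a-k\le t<b),$$
where the second term is absent for $t\ge a$. Because $\beta>\rho/k$, we have $v_t'\in\frac32\beta V$. By (5), for $s\ge a$,
$$\phi_{t+1}\Delta_s\bar x_{t+1}=A\,\phi_t\Delta_s\bar x_t+D\,\Delta_sv_t'. \tag{6}$$

Use the noise $D\tilde v_t'$, with its $g_{a-1}$ term deleted at times $t<a$. Its level is at most
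$$\lambda(\omega)=\max_{t,j}S(G_jv_t')(\omega).$$
We check its zero-input response one Gaussian at a time.

- For $s\ge a$, equation (6) shows that the coefficient of $g_s$ in the state is $\phi_t\Delta_s\bar x_t$. The corresponding output is $\phi_t\Delta_s\bar y_t$, which vanishes for $t<s$.
- The coefficient of $g_{a-1}$ vanishes up to time $a$. Within the window, it differs from $\Delta_{a-1}\bar x_t$ by a free response, which contributes nothing to the pairing by Lemma 2(3).

Lemma 4 therefore gives, for every $\omega$,
$$\sigma\sum_s\langle\Delta_s\eta,\Delta_s\bar z\rangle(\omega)\le\lambda(\omega)\,\Sigma(\omega).$$
Average over $\omega$. Martingale increments are orthogonal, so the left side becomes $\sigma\,\mathbb E\langle\eta,\bar z\rangle>\sigma$. By Lemma 3(3) and $\ell\ge\ln8$,
$$\sigma\le\tfrac32\beta\,(4e\,\ell^{3/2}+1)\le17\,\ell^{3/2}\beta.$$
Let $\sigma\uparrow\sigma_{2k}^*$ and $\beta\downarrow\alpha_H^*+\rho/k$. ∎

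### E. The state feedback case

*Proof of Theorem 4. Right inequality.* For $a-1\le t<b$, let $\Lambda_t$ be the linear map such that $(\Lambda_t\eta)^\top w$ is the pairing of $\eta$ with the response to a single disturbance $w$ at time $t$. Put
$$f_{t,j}=\mathbb E_{t+1}[D_j^\top\Lambda_t\eta].$$

Since $H=I$, the disturbance $w_t$ is known at time $t+1$. By Lemma 2(3), disturbances before time $a-1$ contribute nothing to $\mathbb E\langle\eta,\bar z\rangle$. Thus, with $w_{-1}=0$ if $a=0$,
$$1<\sum_{t=a-1}^{b-1}\mathbb E\big[(\mathbb E_{t+1}\Lambda_t\eta)^\top w_t\big]\le\beta\sum_{t,j}\mathbb E|f_{t,j}|\le2\beta\sum_{t,j}\mathbb ES(f_{t,j}). \tag{7}$$

For fixed $\omega$, take the noise whose $j$th block at time $t$ is $\tilde f_{t,j}/S(f_{t,j})(\omega)$. Set the block to zero if the denominator vanishes or if $t<a-1$. This noise has level $1$. Its value at time $t$ involves only the $g_s$ with $s\le t+1$, so Lemma 4 applies.

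The coefficients of $D_j^\top\Lambda_t\tilde\eta$ and $\tilde f_{t,j}$ agree for $s\le t+1$. Hence $\mathbb E_g\langle\tilde\eta,z^0\rangle=\sum_{t,j}S(f_{t,j})(\omega)$, and Lemma 4 reads
$$\sigma\sum_{t,j}S(f_{t,j})\le\Sigma.$$
Averaging and using (7) and Lemma 3(2), we obtain $\sigma\le2e\beta\ln(8kp)$. Pass to the limit as before.

*Left inequality.* Consider any Gaussian noise of level $\lambda=\sqrt{2/\pi}\,\alpha^*$. Replace $v_t$ by $\mathbb E[v_t\mid w_0,\dots,w_t]$. This leaves $w_t$ unchanged and does not increase the level.

Write each block of $v_t$ as $\sum_ls_l\gamma_le_l$. Here the $e_l$ are orthonormal, $\sum_ls_l^2\le\lambda^2$, and the $\gamma_l$ are standard Gaussians that are linear in $w_0,\dots,w_t$. Replace the block by
$$\sqrt{\pi/2}\,\sum_ls_l\operatorname{sign}(\gamma_l)e_l.$$
The resulting disturbance lies in $\alpha^*\bar W$. A robust policy answers it with a trajectory $\hat z_t\in X\times U$, in which $\hat u_t$ is a function of finitely many signs determined by $w_0,\dots,w_{t-1}$.

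Project this trajectory in $L^2$ onto the linear span of the Gaussian disturbances. The projection of $\operatorname{sign}(\gamma_l)$ is $\sqrt{2/\pi}\,\gamma_l$, so the projected disturbance is $w$. The projection of $\hat u_t$ is linear in $w_0,\dots,w_{t-1}$, because jointly Gaussian variables orthogonal to these are independent of them. Projection does not increase $L^2$ norms, so the noise is tolerable. ∎

## VI. Illustrative examples and applications

### A. Eigenvalue bounds

Let $\varphi\in\mathbb C^n$ be an eigenvector of $A^\top$ with eigenvalue $re^{\mathrm i\theta}$. Let $\psi(\vartheta)=\operatorname{Re}(e^{\mathrm i\vartheta}\varphi)$, with $\vartheta$ uniform on $[0,2\pi)$, and write $\bar h_K=\mathbb E\,h_K(\psi(\vartheta))\ge0$. The pair $\xi=\psi(\vartheta)$, $\zeta=\max\{1,r\}\psi(\vartheta+\theta)$ is a certificate, so
$$\alpha^*\le\frac{(1-r)_+\bar h_X+\bar h_{BU}}{\max\{1,r\}\,\bar h_{\bar W}}. \tag{8}$$

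This one formula covers positive, negative and complex eigenvalues. For positive eigenvalues, it replaces the maximum of two ratios in [1, Thm. 2] by their mediant. In the first example of [1], the bound falls from $0.286$ to $0.215$.

For complex eigenvalues, the average over phases cannot be replaced by a minimum as in [1, Thms. 6 and 7]. Let $A^\top$ be twice a quarter-turn rotation, let $B=e_2$, and take $X$ large. Then $h_{BU}(\pm e_1)=0$, so the minimum would give $\alpha^*=0$. But the pair is reachable, and a deadbeat controller shows that $\alpha^*>0$.

Eigenvectors alone can be far from exact. Consider the delay line $x_1^+=u+w_1$, $x_{i+1}^+=x_i+w_{i+1}$, with all three sets unit cubes. Bound (8) equals $2$. The certificate $(\zeta,\xi)=\pm(e_i,e_{i+1})$, with uniform sign and index and $e_{n+1}=0$, gives $1/n$. The policy $u=0$ attains this value.

### B. The logarithms are necessary

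**Proposition 2.** For each $L\ge1$ there is a system satisfying the hypotheses of Theorem 4 with $p<3\cdot2^L$, $d=L$, $\rho=2^{1+L/2}$ and $\alpha^*=1/L$, for which $\sigma_k^*\ge1/4$ for every $k$.

With $k=\lceil\rho/\alpha^*\rceil$ we have $\ln(8kp)=O(L)$. The order in Theorem 4 is therefore optimal.

*Proof.* Index the states by the dyadic subintervals $\nu$ of $[0,1)$ in generations $1,\dots,L$, and the inputs by those in generations $0,\dots,L-1$. Give the root the state value zero. If $\nu^\pm$ are the halves of $\nu$, let
$$x_{t+1}(\nu^\pm)=x_t(\nu)\pm u_t(\nu)+w_t(\nu^\pm).$$
Take $X$ and $U$ to be unit cubes, and $\bar W$ to be a product of Euclidean unit balls, one for each generation.

An attacker can descend from the root, always choosing a half with $\pm u_t(\nu)\ge0$ and adding $\alpha$ there. This produces a state of at least $L\alpha$. The policy $u=0$ allows no more, so $\alpha^*=1/L$.

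Now take a Gaussian noise of level $1/4$. The dynamics split into separate waves, each visiting generation $l$ at time $t_0+l$. We treat one wave, setting the noise outside the horizon to zero. Let $s_\mu$ be the standard deviation of $w(\mu)$ in that wave, and let $\mathfrak m$ be Lebesgue measure. Applying the Cauchy–Schwarz inequality in each generation gives
$$\sum_{\mu\subseteq\nu}s_\mu\mathfrak m(\mu)\le\tfrac14\mathfrak m(\nu)\sum_{j\ge0}2^{-j/2}\le\mathfrak m(\nu).$$
Working upwards from the leaves, we can therefore choose disjoint sets $E_\mu\subseteq\mu$ with $\mathfrak m(E_\mu)=s_\mu\mathfrak m(\mu)$. This is the standard selection argument for Carleson families [20].

Omitting terms with $s_\mu=0$, use the causal linear input
$$u(\nu)=\sum_{\mu\supseteq\nu}\frac{w(\mu)}{s_\mu}\,\frac{\mathfrak m(E_\mu\cap\nu^+)-\mathfrak m(E_\mu\cap\nu^-)}{\mathfrak m(\nu)}.$$
Induction over the generations gives
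$$x(\nu)=\sum_{\mu\supseteq\nu}\frac{w(\mu)}{s_\mu}\,\frac{\mathfrak m(E_\mu\cap\nu)}{\mathfrak m(\nu)}.$$
By disjointness and the triangle inequality, both have standard deviation at most $1$. ∎

The factor $\sqrt\ell$ in Theorem 3 is also necessary. Take $A=0$, $B=0$, a scalar input, and $X$ the Euclidean unit ball. Let $\bar W$ be cut out by unit slabs whose normals form a $1/2$-net of the sphere with at most $5^n$ points. Then $\alpha^*\ge1/2$, $\rho\le2$, and $\ell=O(n)$ for $k=4$. Noise with covariance $\sigma^2I$ has level $\sigma$, so $\sigma_{2k}^*\le1/\sqrt n$.

### C. Adversarial attack strategies

By Theorem 1, an attacker with budget $\alpha>\alpha^*$ who observes the state and input can force a violation within $\lfloor\rho/(\alpha-\alpha^*)\rfloor+1$ steps, from any initial state.

Under Assumption 2, a larger budget removes the need to observe anything. Suppose $\alpha_H^*>0$ and let $k=\lceil\rho/\alpha_H^*\rceil$. Theorem 3 and Lemma 1 with $\kappa=17$ provide a Gaussian noise of length $2k$ and level $600\,\ell^{3/2}\alpha_H^*$. Apply (4) with $s=4\sqrt\ell$. With probability greater than $0.9$, this noise both stays in $2400\,\ell^2\alpha_H^*\bar W$ and causes a violation, whatever the policy. The defender may know its law.

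The attack is specified by one covariance matrix. Given that matrix and the weights in Appendix A, its effectiveness is verified by solving a single finite-horizon LQG problem.

## VII. Conclusions and future work

For state feedback and PC-sets, we have obtained an exact support-function formula for the critical disturbance scaling and a $1/k$ bound on the error of its finite-horizon versions. For symmetric sets described by slabs and ellipsoids, the existence of a robust policy is decided up to polylogarithmic factors by Gaussian noises and linear controllers, including under output feedback.

Three limitations remain. Finding the worst Gaussian noise is a nonconvex problem, so these results do not give a polynomial-time algorithm for $\alpha^*$. The Gaussian theorems do not cover asymmetric sets. Finally, the best exponent on the right of Theorem 3 lies between $1$ and $3/2$, and we have not determined it.

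## Appendix

### A. Proof of Lemma 1

Some noise of level $\sigma/\kappa$ is intolerable. Multiply it by $\kappa$. Each $\mathbb E|F_iz_t|^2$ is convex in the gains of a linear purified-output policy. By the minimax theorem, there are weights $\theta_{t,i}\ge0$ with sum $1$ such that
$$Q:=\sum_{t,i}\theta_{t,i}|F_iz_t|^2$$
satisfies $\mathbb EQ\ge\kappa^2$ for every linear policy.

We use the exponential-cost argument of Jacobson [17]. By Gram–Schmidt orthogonalization, write the noise linearly in independent standard Gaussian vectors $g^0,\dots,g^{k+1}$, possibly of dimension zero. Choose them so that $(g^0,\dots,g^t)$ and $(\bar y_0,\dots,\bar y_t)$ are linear functions of each other for $t\le k$.

Starting from $e^{-Q/2}$, alternately average over $g^{t+1}$ and maximize over $u_t$, for $t=k,\dots,0$. Both operations preserve the class of functions $c\,e^{-R/2}$ with $R$ a positive semidefinite quadratic form, and each maximizer can be chosen linear. The resulting value is thus attained by a linear policy. Under that policy, $Q$ is a quadratic form in $g$ with eigenvalues $\lambda_l\ge0$, so the value is
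$$\prod_l(1+\lambda_l)^{-1/2}\le(1+\mathbb EQ)^{-1/2}\le1/\kappa.$$

On an event where the constraints hold, $Q\le1$, so its indicator is at most $\sqrt e\,e^{-Q/2}$. The same backward recursion bounds its conditional probabilities history by history, and needs no measurability of the policy. Its probability is therefore at most $\sqrt e/\kappa$. ∎

### B. Proof of Lemma 3

We use two published inequalities for Hilbert-space-valued martingales with final value $f$:
$$\mathbb E|f|\le2\,\mathbb ES(f)\quad\text{[19]},\qquad\qquad \|S(f)\|_r\le\frac{\|f\|_r}{r-1}\quad(1<r\le2)\quad\text{[18]}.$$
The first is item 1.

For item 2, let $N=(k+1)p$, $\lambda=\ln(8kp)>2$ and $r=\lambda/(\lambda-1)$. Since $\sum|\eta_{t,i}|=1$, Hölder's inequality gives
$$\mathbb E\Sigma\le\lambda\sum_{t,i}\|\eta_{t,i}\|_r\le\lambda N^{1/\lambda}\Big(\mathbb E\sum_{t,i}|\eta_{t,i}|^r\Big)^{1/r}\le e\lambda.$$

For item 3, let $|f|\le1$, and interpret $\mathbb E_{a-2}f$ as zero. Orthogonality gives
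$$\mathbb E_s\sum_{s'\ge s}|\Delta_{s'}f|^2=\mathbb E_s|f-\mathbb E_{s-1}f|^2\le4.$$
Moreover,
$$S(f)^{2m}\le m!\sum_{s_1\le\dots\le s_m}\ \prod_{l=1}^m|\Delta_{s_l}f|^2.$$
Conditioning successively from the last index yields $\mathbb ES(f)^{2m}\le m!\,4^m$, and hence $\mathbb E\,e^{S(f)^2/8}\le2$.

Put $M=\max_jS(f_j)$. Using $x_+\le8e^{x/8}$,
$$\mathbb E(M-4\sqrt\ell)_+^2\le\sum_j\mathbb E\big(S(f_j)^2-16\ell\big)_+\le16Je^{-2\ell}.$$
Also $\mathbb E\Sigma^2\le N\sum_{t,i}\mathbb E|\eta_{t,i}|^2\le N$, and $16NJ\le64k^2pd\le e^{2\ell}$. Therefore
$$\mathbb E[\Sigma M]\le4\sqrt\ell\,\mathbb E\Sigma+\|\Sigma\|_2\,\|(M-4\sqrt\ell)_+\|_2\le4e\,\ell^{3/2}+1.\qquad∎$$
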